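# WHEN DOES FEDSAGD OVERFIT ITS CLIENTS? A SHARP THRESHOLD IN WEIGHT DECAY AND MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedSAGD combines global momentum with a hybrid proximal term, and its stability bound stays finite as the number of rounds $T$ grows. That bound does not improve with the number $m$ of clients. We ask for which hyperparameters FedSAGD can be trained indefinitely without overfitting its clients. The answer is governed by a growth factor $\rho$, computable by semidefinite programs of order $K+2$, where $K$ is the number of local steps. If $\rho<1$, the expected generalization gap is $\mathcal O(1/m)$ at all times. If $\rho>1$ and a fixed number of clients is sampled per round, its worst-case order is $\min\{1,T/m\}$ on every polynomial horizon, already in dimension $\mathcal O(m)$. Thus contraction, a known sufficient condition for generalization, is also necessary away from the boundary. For non-convex $L$-smooth losses, weight decay below $L$ never suffices. For convex losses and small weight decay, we find the momentum threshold in closed form. Just beyond it, momentum can overfit on smooth, strongly convex objectives on which the same method generalizes under full participation.

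## 1 INTRODUCTION

A federated learning (FL) model should perform well on clients that took no part in training. The FedSAGD paper (Anonymous) studies this through global-update stability, the effect of replacing one client. Its hybrid proximal term combines a proximal weight $\lambda$ with weight decay $\mu$, and its Theorem 3.7 bounds the effect by $\mathcal O(1-(1-\Gamma)^T)$ for every $\mu>0$.

The limit of that bound is a constant independent of $m$. Weight decay gives such a constant simply by confining the iterates to a ball. This leaves open the following question:

*For which weight decay, momentum and learning rates does the generalization gap of FedSAGD vanish as $m\to\infty$, however long it is trained?*

Showing that two runs separate would not settle this, since an unstable algorithm may still generalize. We therefore prove lower bounds on the gap itself.

### 1.1 MAIN CONTRIBUTIONS

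- We prove a dichotomy for any number of local steps. Off the boundary $\rho=1$, the expected gap either stays $\mathcal O(1/m)$ or can reach a constant in $\mathcal O(m)$ rounds (Theorem 3.4). The theorem also covers FedAvgM and SGD with Polyak or Nesterov momentum.
- We locate the boundary explicitly for non-convex losses without momentum, for one local step, and for convex losses with $\lambda=0$ and small weight decay (Theorems 3.5–3.7).
- We exhibit a range of parameters in which client sampling causes the overfitting. There the gap vanishes as more clients are sampled per round, but not as more clients join the pool (Theorem 4.1).

## 2 RELATED WORK

**Stability in centralized and federated learning.** Stability implies generalization (Bousquet & Elisseeff, 2002), with logarithm-free moment bounds now known (Nguyen-Cung & Nguyen, 2026). Contraction gives stability uniformly in time (Hardt et al., 2016; Kozachkov et al., 2023), and our upper bound follows that argument. Attia & Koren (2021) and Ramezani-Kebrya et al. (2024) show that momentum can be unstable on convex losses. Their lower bounds concern stability rather than the gap. In FL, the participation gap is due to Yuan et al. (2022). Stability upper bounds appear in Sun et al. (2024) and Chang et al. (2026).

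**Overfitting constructions.** Feldman (2016) uses nearly orthogonal codewords to index samples. Gradient methods can be made to overfit convex losses (Amir et al., 2021), in particular by encoding the sample in the iterate (Schliserman et al., 2025; Vansover-Hager et al., 2025). We borrow both ideas. Those algorithmic constructions use non-smooth losses. We know of no earlier non-vanishing gap for a momentum method on smooth, strongly convex objectives, and no earlier sharp criterion for one.

**Control-theoretic analysis.** Sector inequalities are standard in algorithm analysis (Lessard et al., 2016). For $K=1$, our condition is the circle criterion of Zames (1966). Such tests are exact against time-varying uncertainty (Megretski & Treil, 1993), but conservative for a fixed loss function. Goujaud et al. (2023) construct heavy-ball cycles on a fixed function by interpolation. Our new step shows that fixed losses and uniform client sampling attain the time-varying threshold, and turn the instability into memory.

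## 3 PROBLEM FORMULATION

### 3.1 PRELIMINARIES

A pool of $m$ clients has losses $F_1,\dots,F_m$ drawn independently from a meta-distribution $\mathcal C$. Each round independently samples a uniform cohort $\mathcal S_t$ of $s$ distinct clients. Local gradients are exact.

**Assumption 3.1.** *(Losses). Fix $\ell\le0<L$. Every loss $F:\mathbb R^d\to\mathbb R$ is differentiable and $Z$-Lipschitz, with $F(0)=0$. Both $F-\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F$ are convex.*

The choice $\ell=-L$ gives $L$-smooth losses, and $\ell=0$ gives convex ones. Heterogeneity is bounded by $2Z$.

A *round* consists of a state $\xi=(x,v)$ and vectors $g_0,\dots,g_{K-1}$ in a Euclidean space. These determine a new state $\xi^+=(x^+,v^+)$ linearly:

$$
\begin{aligned}
&y_0=x,\qquad y_{k+1}=y_k-\eta_l\big(g_k+\beta v+(\lambda+\mu)y_k-\lambda x\big),\\
&\Delta=x-y_K,\qquad x^+=x-\eta\Delta-\eta'v,\qquad v^+=pv+\kappa\Delta .
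\end{aligned}\tag{1}
$$

Let $\Phi_i(\xi)$ be the result when $g_k=\nabla F_i(y_k)$. Training starts from $\xi_0=0$ and sets $\xi_{t+1}=\frac1s\sum_{i\in\mathcal S_t}\Phi_i(\xi_t)$. When $g_k=\sigma y_k$ for a scalar $\sigma$, the round acts on the state by a $2\times2$ matrix $A_\sigma$.

**Assumption 3.2.** *(Parameters). We have $\eta_l,\eta,\kappa,\mu>0$, $\lambda,\beta\ge0$, $0\le p<1$ and $0\le\kappa\eta'\le p\eta$. The matrix $A_0$ has spectral radius below one.*

FedSAGD is the case

$$\eta'=0,\qquad p=\frac{\beta}{1+\beta},\qquad \kappa=\frac1{(1+\beta)K\eta_l}.$$

For FedSAGD we always assume $\beta<1$, $\eta_l(\lambda+\mu)\le1$ and $\eta\Gamma\le1$, where $\Gamma=\frac{\mu}{\lambda+\mu}[1-(1-\eta_l(\lambda+\mu))^K]$. These imply the condition on $A_0$ (Appendix A). FedAvgM is the case $\beta=0$, $\kappa=1$, $\eta'=p\eta$. Nesterov momentum instead has $\eta'=p^2\eta/(1+p)$.

The unparticipating and semi-empirical risks are

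$$R_u=\mathbb E_{F\sim\mathcal C}F(x_T),\qquad R_e=\frac1m\sum_{i=1}^mF_i(x_T).$$

Let $x_T'$ be the output after one client is replaced by an independent copy, with the same cohorts. Exchanging the client and its copy gives

$$|\mathbb E(R_u-R_e)|\le Z\,\mathbb E\|x_T-x_T'\|.\tag{2}$$

Positive constants $c,C$ may depend on $\ell,L$ and the parameters in (1), but never on $m,T,d,Z$.

### 3.2 GENERALIZATION THRESHOLD ANALYSIS

Put $q(y,g)=\langle g-\ell y,\;Ly-g\rangle$, and let $G(\xi)$ be the Gram matrix of $(x,v)$.

**Definition 3.3.** *(Growth factor). A round is admissible if $q(y_k,g_k)\ge0$ for all $k<K$. The growth factor $\rho$ is the largest $r\ge0$ such that some admissible round with $\xi\ne0$ satisfies $G(\xi^+)\succeq r^2G(\xi)$.*

Normalize $\operatorname{tr}G(\xi)=1$. For each $r$, this is then a semidefinite feasibility problem in the Gram matrix of $(x,v,g_0,\dots,g_{K-1})$. Admissibility says that $\|g_k-\frac{L+\ell}2y_k\|\le\frac{L-\ell}2\|y_k\|$. Hence the normalized admissible Gram matrices form a compact convex set, and the maximum is attained.

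**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold.*

*(i) If $\rho<1$, then for every $\mathcal C$, $d$, $T$ and $m\ge s$,*

$$\mathbb E\|x_T-x_T'\|\le\frac{CZ}m,\qquad|\mathbb E(R_u-R_e)|\le\frac{CZ^2}m,\qquad\mathbb E|R_u-R_e|\le\frac{CZ^2}{\sqrt m}.$$

*(ii) If $\rho>1$, fix integers $s\ge1$ and $b\ge2$, on which the constants may now depend. For every $m\ge C$ there is a meta-distribution in dimension at most $Cm$ such that*

$$\mathbb E(R_u-R_e)\ge cZ^2\min\{1,T/m\}\qquad\text{for all } C\le T\le m^{b-1}.$$

*Every meta-distribution satisfies the matching upper bound $CZ^2\min\{1,T/m\}$.*

The proofs are in Appendices B and C. The next three theorems, proved in Appendix D, locate the boundary.

**Theorem 3.5.** *(Weight decay). Consider FedSAGD with $\ell=-L$. If $\mu<L$, then $\rho>1$, whatever the other parameters are. If $\mu>L$ and $\beta=0$, then $\rho<1$.*

So neither the proximal weight nor momentum can substitute for weight decay.

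**Theorem 3.6.** *(One local step). Let $K=1$ and define*

$$\psi(z)=-\mu-\frac{(z-1)(z-p-\eta_l\beta\kappa)}{\eta_l\,(\eta(z-p)+\eta'\kappa)}.$$

*If the curve $\{\psi(z):|z|=1\}$ avoids the closed disc with diameter $[\ell,L]$, then $\rho<1$. If it meets the open disc, then $\rho>1$.*

**Theorem 3.7.** *(Momentum). Consider FedSAGD with $\ell=0$, $\lambda=0$, $\eta\ge\frac12$ and $a:=\eta_lL<2$. Define*

$$D=\frac{\eta Ka\,(1+\beta+2\beta^2)}2+\frac{\beta^2a^2(K^2-1)}{24(2-a)}-(1-\beta)^2-\frac{(1-\beta)(K-1)a}2 .$$

*For all sufficiently small $\mu>0$, we have $\rho<1$ if $D<0$, and $\rho>1$ if $D>0$.*

At $\beta=0$, the condition $D<0$ is the known relaxation range for compositions of averaged operators (Combettes & Yamada, 2015).

## 4 METHODOLOGY

### 4.1 THE MEMORIZING INSTANCE

**Pulses.** When $\rho>1$, there is a finite trajectory from zero back to zero whose *sum* of $q$ over time is positive at every local step. We call it a pulse. If a new pulse is launched in an orthogonal direction every round, their superposition is strictly admissible in each single round after a short start-up. The new direction can be chosen freely. We let it encode which clients have been sampled an odd number of times.

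**The record.** Admissibility alone does not make these vectors the gradients of fixed functions, because successive rounds share directions. We therefore add coordinates on which the losses are quadratic. Client sampling leaves a trace of the recent cohorts there, and this trace separates the conflicting points.

**The losses.** The resulting interpolation inequalities have enough slack to lower the loss of every remembered client without changing any gradient along the trajectory.

### 4.2 THE ROLE OF PARTIAL PARTICIPATION

The record needs sampling noise. The following theorem, proved in Appendix E, shows that this need is real.

**Theorem 4.1.** *Consider FedSAGD with $K=1$, $\ell=0$ and $\eta\eta_l(L+\mu)<1-4p^2$. Then for every $\mathcal C$, $T$ and $m\ge s$,*

$$\mathbb E|R_u-R_e|\le CZ^2s^{-c},$$

*with constants independent of $s$. For $s=m$, the iterates converge linearly to the minimizer of $\frac1m\sum_iF_i+\frac\mu2\|\cdot\|^2$.*

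**Remark 4.2.** *For small $\mu$, Theorems 3.4(ii) and 4.1 both apply when*

$$\frac{2(1-\beta)^2}{1+\beta+2\beta^2}<\eta\eta_lL<\frac{(1-\beta)(1+3\beta)}{(1+\beta)^2}.$$

*In this range full participation generalizes, while every fixed cohort size can overfit an arbitrarily large pool.*

## 5 THE THRESHOLDS AT COMMON HYPERPARAMETERS

The following numbers are evaluations of the formulas above. We use $\beta=0.9$, the value selected in the FedSAGD paper.

**Convex losses.** Take $\eta=1$, $\lambda=0$ and small $\mu$. For every $K$, we have $D<0$ when $K\eta_lL<1/176$, and $D>0$ when $K\eta_lL\ge1/170$. Without momentum, $D<0$ for every $K$ and every $\eta_lL<2$. The range in Remark 4.2 is approximately $(0.0057,\,0.102)$.

**Non-convex losses.** Take $K=1$ and $\eta\eta_l\mu=0.1$. Then $|\psi(e^{0.229\mathrm i})|<0.42\mu$. So even $\mu=2L$ permits overfitting, although every regularized client objective then has condition number at most three.

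**Heavy-ball SGD.** Let the step size be $\gamma=\eta\eta_l$ and the momentum $p$. At $\mu=0$, $\operatorname{Re}(1/\psi(z))\to\gamma(1+p)/(2(1-p)^2)$ as $z\to1$ on the unit circle. The open disc with diameter $[0,L]$ is $\{\sigma:\operatorname{Re}(1/\sigma)>1/L\}$. Hence, for small weight decay, convex overfitting occurs once $\gamma L>2(1-p)^2/(1+p)$, which is $1/95$ at $p=0.9$.

## 6 CONCLUSION

A stability bound that is finite in $T$ is compatible with a generalization gap that grows linearly until it reaches a constant. The growth factor decides whether this can happen, and momentum can make it happen on strongly convex objectives. Our results are worst-case statements for fixed hyperparameters. They leave open the boundary $\rho=1$, lower bounds at superpolynomial times, and the size of the constant in Theorem 3.4(ii).

## A PRELIMINARY LEMMAS

Write $h=\eta_l$ and $\zeta_k(\sigma)=h\sum_{j<k}(1-h(\lambda+\mu+\sigma))^j$. For $k\ge1$ this polynomial has degree exactly $k-1$. If $g_k=\sigma y_k+u$, induction gives

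$$y_k=x-\zeta_k(\sigma)\big((\sigma+\mu)x+\beta v+u\big).\tag{3}$$

For FedSAGD, put $\nu=\zeta_K(\sigma)/(Kh)$ and $\Gamma_\sigma=(\sigma+\mu)\zeta_K(\sigma)$. Then

$$\operatorname{tr}A_\sigma=1-\eta\Gamma_\sigma+p(1+\nu),\quad\det A_\sigma=p(1+\nu-\eta\Gamma_\sigma),\quad\det(I-A_\sigma)=\eta(1-p)\Gamma_\sigma.\tag{4}$$

At $\sigma=0$ we have $\Gamma_0=\Gamma$, $0<\nu\le1$ and $p<\frac12$. So $0\le\det A_0<1$ and $0\le\operatorname{tr}A_0<1+\det A_0$. Thus $A_0$ is stable, meaning that its spectral radius is below one.

We use three facts about the general rule (1).

- **(F1)** We have $\|\xi_t\|\le CZ$, because $\xi_{t+1}=A_0\xi_t+\mathcal O(Z)$.
- **(F2)** If $x=x^+=0$, then $v^+=(p-\kappa\eta'/\eta)v$, and this factor lies in $[0,1)$.
- **(F3)** Two rounds, not necessarily admissible, can take any state to any other. Indeed, $g_{K-1}$ sets $\Delta$ freely. The two values of $\Delta$ act through the vectors $(-\eta-\eta'\kappa,\,p\kappa)$ and $(-\eta,\kappa)$, which are linearly independent.

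**Lemma A.1.** *If $\rho\ge1$, there are an admissible round with $x\ne0$ and an orthogonal map $R$ such that $\xi^+=(Rx,Rv)$. If $\rho>1$, the round can be chosen with $q(y_k,g_k)>0$ for all $k$.*

*Proof.* Take a round attaining $\rho$ and put $E=G(\xi^+)-G(\xi)\succeq0$. Choose $\sigma\in(0,L)$ small enough that $A_\sigma$ is stable. Let

$$\Sigma=\sum_{j\ge0}A_\sigma^jE(A_\sigma^\top)^j.$$

Take a second round with $g_k=\sigma y_k$ whose state has Gram matrix $\Sigma$. It is admissible, and its new Gram matrix is $\Sigma-E$. The orthogonal direct sum of the two rounds preserves the Gram matrix, which gives $R$. If its $x$ were zero, (F2) would force $v=0$, a contradiction.

Now let $\rho>1$. Then $E_{11}>0$, since otherwise $x=x^+=0$ in the first round, contradicting (F2). A state with Gram matrix $E$ therefore has a nonzero first component. By (3), each of its local iterates is a nonzero polynomial in $\sigma$. Choose $\sigma$ outside their finitely many zeros. Since $\Sigma\succeq E$, the second round also has $y_k\ne0$. It contributes $(\sigma-\ell)(L-\sigma)\|y_k\|^2>0$ to $q$. □

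## B PROOF OF THE UPPER BOUNDS IN THEOREM 3.4

The replaced client is sampled within $T$ rounds with probability at most $sT/m$. Otherwise the two runs agree. With (F1) and (2), this proves the upper bound in (ii).

Let $\rho<1$. The matrices $G(\xi^+)-G(\xi)$ of normalized admissible rounds form a compact convex set disjoint from the positive semidefinite cone. Separation gives $P\succeq0$ with $\operatorname{tr}(PX)\le-1$ on this set. After adding a small multiple of the identity, $P\succ0$ and $\operatorname{tr}(PX)\le-\frac12$. Hence, for the norm $\|\xi\|_P^2=\operatorname{tr}(PG(\xi))$, there is $r<1$ such that every admissible round satisfies $\|\xi^+\|_P\le r\|\xi\|_P$.

By cocoercivity of the gradient of $F_i-\frac\ell2\|\cdot\|^2$, the difference of two rounds of the same client is admissible. So each $\Phi_i$ is an $r$-contraction. Any two client maps differ pointwise by at most $CZ$. Therefore

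$$\mathbb E\|\xi_{t+1}-\xi_{t+1}'\|_P\le r\,\mathbb E\|\xi_t-\xi_t'\|_P+\frac sm\cdot\frac{CZ}s.$$

This and (2) give the first two bounds in (i).

For the third, put $X_i=R_u-F_i(x_T)$, so $|X_i|\le CZ^2$. Fix $i\ne j$. Define $X_i',X_j'$ using the same test losses and the model trained with client $j$ replaced. That model and $F_i$ are independent of $F_j$, so $\mathbb EX_i'X_j'=0$. Consequently

$$|\mathbb EX_iX_j|\le CZ^3\,\mathbb E\|x_T-x_T'\|\le CZ^4/m.$$

Summing over $i,j$ gives $\mathbb E(R_u-R_e)^2\le CZ^4/m$. □

## C PROOF OF THE LOWER BOUND IN THEOREM 3.4

The meta-distribution is uniform on $M=4m$ losses. We index these by *types* $i\in[M]$, and in this appendix $F_i$ denotes the loss of type $i$.

Let $n_t\in\mathbb Z_{\ge0}^M$ count the types in cohort $t$, with $n_t=0$ for $t<0$. A *history* of length $t$ is a sequence $(n_0,\dots,n_{t-1})$ of such vectors, each with sum $s$. Its parity vector $\pi_t\in\{0,1\}^M$ is $\sum_{j<t}n_j \bmod 2$.

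### C.1 PULSES

**Lemma C.1.** *There are $N$ consecutive rounds in some $\mathbb R^{d_0}$, with states $\xi^0,\dots,\xi^N$ and local data $(y_k^j,g_k^j)$, such that $\xi^0=\xi^N=0$ and*

$$\sum_{j<N}q(y_k^j,g_k^j)\ge2(L-\ell)\qquad\text{for every }k.\tag{5}$$

*Proof.* Take the strict round of Lemma A.1, with state $\xi$. Its images under $I,R,\dots,R^{n-1}$ are consecutive rounds. By (F3), fix two rounds from $0$ to $\xi$ and two from $\xi$ to $0$. Prepend the first pair, and append the image of the second pair under $R^n$. Each sum in (5) is then a positive multiple of $n$ plus a constant. Take $n$ large. □

### C.2 THE RECORD

Let $W=(b+1)N$. Run (1) on the auxiliary losses $\frac\sigma2\|a\|^2+\langle e_i,a\rangle$ in $\mathbb R^M$. Write $a^i(H,k)$ for the $k$-th local iterate of type $i$ after history $H$, where $0\le k<K$.

**Lemma C.2.** *There are $\sigma\in(0,L)$ with $A_\sigma$ stable, $\delta>0$ and $W'\ge W$, all independent of $m$, with the following property. Call a history good if every type appears at most $b$ times in any block of at most $W'$ consecutive rounds. For good histories $H,H'$,*

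$$\|a^i(H,k)-a^i(H',k')\|\ge\delta,$$

*unless $k=k'$ and their last $W$ count vectors agree.*

*Proof.* By linearity, coordinate $i'$ of $a^i(H,k)$ equals

$$\varphi_k(u)-\zeta_k(\sigma)\mathbf 1_{i'=i},\qquad\varphi_k(u)=\sum_{l\ge1}\varphi_{k,l}u_l,\qquad u_l=n_{t-l}(i').$$

The coefficients are polynomials in $\sigma$. They decay geometrically in $l$ when $A_\sigma$ is stable.

Suppose $u$ is a real sequence whose last nonzero entry is $u_l$. Induction using (3) shows that the resulting $x$ and $v$ have degree exactly $lK-1$ in $\sigma$. So both $\varphi_k(u)$ and $\varphi_k(u)-\zeta_k$ have degree $lK-1+k$. For $u=0$, the latter has degree $k-1$, if we give the zero polynomial degree $-1$.

Thus the degree of $\varphi_k(u)-\zeta_k$ determines $k$, and the polynomial then determines $u$. Choose a small $\sigma>0$ outside a countable set, so that the *numbers* $\varphi_k(u)-\zeta_k(\sigma)$ are distinct for distinct pairs $(k,u)$ with $u$ integral and finitely supported.

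The nonnegative integer sequences of sum at most $b$ form a compact set in the product topology, on which each $\varphi_k$ is continuous. The pairs $(k,u),(k',u')$ that differ in $k$ or in their first $W$ entries also form a compact set. Their values are therefore separated by some $2\delta>0$.

Choose $W'\ge W$ with $s\sum_{l>W'}|\varphi_{k,l}|\le\delta/2$ for every $k$, and truncate both histories to their last $W'$ rounds. If $k\ne k'$, use coordinate $i$. Otherwise use a coordinate in which the last $W$ counts differ. □

### C.3 THE LOSSES

For a history of length $t\ge0$, define its *tag* as $\tau_t=(\pi_t;\,n_{t-1},\dots,n_{t-bN})$. There are $e^{\mathcal O(m)}$ possible tags. Assign each a matrix $U_\tau$ with $d_0$ unit columns, such that any two distinct columns in the whole collection have inner product at most $\iota$ in absolute value. Here $\iota$ is a small constant. Normalized random sign vectors in dimension $\mathcal O(m/\iota^2)$ achieve this, by Hoeffding's inequality and a union bound.

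For a history $H$ of length $t$, put

$$w(H,k)=\sum_{j=0}^{\min(t,N-1)}U_{\tau_{t-j}}y_k^j,\qquad\hat g(H,k)=\sum_{j=0}^{\min(t,N-1)}U_{\tau_{t-j}}g_k^j .$$

These vectors, and $a^i(H,k)$, have norm at most $C$. For each type $i$, good history of length at most $m^{b-1}$, and $k<K$, we prescribe

$$
\begin{aligned}
\text{point:}&\quad(a,\ \varepsilon w),\\
\text{gradient:}&\quad(\sigma a+e_i,\ \varepsilon\hat g),\\
\text{value:}&\quad\tfrac\sigma2\|a\|^2+\langle e_i,a\rangle-\varepsilon^2\pi_t(i).
\end{aligned}\tag{6}
$$

Here $a=a^i(H,k)$, and $\varepsilon$ is a small constant. The empty history with $k=0$ prescribes $F_i(0)=0$.

We use the interpolation theorem of Taylor et al. (2017), applied to $F-\frac\ell2\|\cdot\|^2$. It says that finitely many triples $(y,g,f)$ are the points, gradients and values of a function with curvature in $[\ell,L]$ if and only if every ordered pair satisfies

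$$f-f'-\tfrac12\langle g+g',y-y'\rangle+\frac{q(y-y',g-g')}{2(L-\ell)}\ge0.\tag{7}$$

For two triples (6) of the same type, the left side of (7) is

$$\frac{(\sigma-\ell)(L-\sigma)}{2(L-\ell)}\|a-a'\|^2+\varepsilon^2\big(\pi'_{t'}(i)-\pi_t(i)+Y\big),$$

where

$$Y=-\tfrac12\langle\hat g+\hat g',w-w'\rangle+\frac{q(w-w',\hat g-\hat g')}{2(L-\ell)},\qquad|Y|\le C.$$

There are three cases.

*Case 1: $k\ne k'$, or the last $W$ counts differ.* Lemma C.2 gives (7) for sufficiently small $\varepsilon$.

*Case 2: the step, the last $W$ counts and the parity vectors all agree.* These determine the tags in both sums. So $w=w'$ and $\hat g=\hat g'$, and (7) holds.

*Case 3: the step and the last $W$ counts agree, but the parity vectors differ.* Both histories have length at least $W$, since otherwise they would coincide. We claim that the $2N$ tags involved are distinct.

Tags at the same lag in the two histories have different parity vectors. Suppose tags at lags $j<j'$ agreed, in either history or across the two. Their count parts lie in the common window, so with $e=j'-j$ we would get

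$$n_{t-j-1}=n_{t-j-1-e}=\dots=n_{t-j-1-be}.$$

Some type would then appear $b+1$ times within $W$ rounds, contradicting goodness. This proves the claim.

If the columns were exactly orthogonal, $(w,\hat g)$ and $(w',\hat g')$ would lie in orthogonal subspaces and have equal Gram matrices. The first term of $Y$ would vanish, and (5) would give $Y\ge2$. For small $\iota$ we still have $Y\ge1$, which proves (7).

So each type has an interpolant $F_i$. It remains to make it Lipschitz. All prescribed points and gradients have norm at most a constant $r_0\ge1$.

- If $\ell=0$, take the infimal convolution with $r_0\|\cdot\|$. This restricts the convex conjugate to a ball. It therefore preserves convexity, $L$-smoothness and the data (6).
- If $\ell<0$, carry out the interpolation for a slightly smaller interval, contained in $(\ell,L)$ and having $0$ and $\sigma$ in its interior. This is possible because (5) persists after rescaling the pulse. Multiply $F_i$ by $\chi(\log(\|x\|/r_0)/\Lambda)$, where $\chi:\mathbb R\to[0,1]$ is smooth, equals one on $(-\infty,0]$, and vanishes on $[1,\infty)$. For $\|x\|\ge r_0$ we have $|F_i|\le C\|x\|^2$ and $\|\nabla F_i\|\le C\|x\|$. The new Hessian is thus $\chi\nabla^2F_i+\mathcal O(1/\Lambda)$ almost everywhere. Its spectrum lies in $[\ell,L]$ for a large constant $\Lambda$.

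In both cases the Lipschitz constant is at most some $Z_0$ independent of $m$. The rescaling $F\mapsto\alpha^2F(\cdot/\alpha)$ with $\alpha=Z/Z_0$ multiplies iterates by $\alpha$ and gaps by $\alpha^2$. So we may assume $Z=Z_0$.

### C.4 THE GAP

While the history is good, the first block of $\xi_t$ follows the auxiliary quadratic run. The second block equals

$$\varepsilon\sum_{j=0}^{\min(t,N-1)}U_{\tau_{t-j}}\xi^j .$$

To see this, assume it at time $t$. By (6) and linearity of (1), each client visits its prescribed points, and the round replaces every $\xi^j$ by $\xi^{j+1}$. Since $\xi^0=\xi^N=0$, the claim holds at time $t+1$.

Let $i_1,\dots,i_m$ be the types in the pool, and let $a_T$ be the auxiliary model. On a good history, (6) with $k=0$ gives

$$R_u-R_e=\varepsilon^2\Big[\frac1m\sum_j\pi_T(i_j)-\frac1M\sum_i\pi_T(i)\Big]+\Big[\frac1M\sum_ia_T(i)-\frac1m\sum_ja_T(i_j)\Big].\tag{8}$$

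Any $b+1$ specified draws have the same type with probability at most $(C/m)^b$. Indeed, each draw after the first must either repeat an earlier client or be a new client of that type. A union bound shows that the history is bad with probability at most $CTm^{-b}\le C/m$. Both sides of (8) are bounded on all histories, so their expectations differ by $\mathcal O(1/m)$.

We can write $a_T=\sum_j\alpha_je_{i_j}$, where the coefficients depend only on the cohorts and $\sum_j|\alpha_j|\le C$. The types are independent and uniform, so the second bracket has expectation $\mathcal O(1/m)$.

A given client is sampled an odd number of times with probability

$$o=\tfrac12\big(1-(1-2s/m)^T\big)\ge c\min\{1,T/m\}.$$

Its type is unique in the pool with probability at least $3/4$, so $\mathbb E\pi_T(i_j)\ge3o/4$. Also, $\sum_i\pi_T(i)$ is at most the number of clients sampled an odd number of times. Hence $\frac1M\mathbb E\sum_i\pi_T(i)\le o/4$. Altogether,

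$$\mathbb E(R_u-R_e)\ge\varepsilon^2o/2-C/m.$$

The last term is absorbed once $m$ and $T$ exceed a large constant. □

## D PROOFS OF THE EXPLICIT THRESHOLDS

We identify $\mathbb C$ with $\mathbb R^2$. An admissible round with $\xi^+=z\xi\ne0$ shows that $\rho\ge|z|$.

### D.1 PROOF OF THEOREM 3.5

If $\mu<L$, then $\det(I-A_{-L})<0$ by (4). So $A_{-L}$ has a real eigenvalue above one, and $\rho>1$.

Let $\beta=0$ and $\mu>L$, and put $\theta=1-h(\lambda+\mu)\ge0$. Every admissible round satisfies

$$\|y_{k+1}\|\le(\theta+hL)\|y_k\|+h\lambda\|x\|,\qquad\|x^+\|\le(1-\eta\Gamma)\|x\|+\eta hL\sum_{k<K}\theta^{K-1-k}\|y_k\|.$$

Both inequalities are equalities for $g_k=-Ly_k$. Hence $\|x^+\|\le(1-\eta\Gamma_{-L})\|x\|$, with $\Gamma_{-L}>0$. This excludes the round of Lemma A.1, so $\rho<1$. □

### D.2 PROOF OF THEOREM 3.6

If $\rho\ge1$, take the round of Lemma A.1. It satisfies

$$\Delta=h(\beta v+g_0+\mu x),\qquad(R-p)v=\kappa\Delta,\qquad(R-1)x=-\eta\Delta-\eta'v.$$

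Eliminating $v$ and $\Delta$ gives $g_0=\psi(R)x$. Since $x\ne0$, admissibility and the spectral theorem force the curve to meet the closed disc.

If the curve meets the open disc, then $\psi(z)$ lies in that disc for some $|z|>1$. Solve the same equations with $R=z$ and $v=1$. The resulting round has $g_0=\psi(z)x$, so it is admissible, and $\xi^+=z\xi$. □

### D.3 PROOF OF THEOREM 3.7

Absorb the weight decay by renaming $g_k+\mu y_k$ as $g_k$. The round becomes (1) with $\lambda=\mu=0$, and the curvature interval becomes $[\mu,L+\mu]$. Put

$$\gamma=\eta Kh,\qquad k_0=\frac{K-1}2,\qquad\bar g=\frac1K\sum_kg_k,\qquad B=\frac1L-\frac h2>0,$$

$$\omega_k=\frac{h\beta(k-k_0)}{2B},\qquad\vartheta=\frac{h^2\beta^2(K^2-1)}{48B},\qquad E_k=\langle g_k,y_k\rangle-\frac{\|g_k\|^2}L .$$

Substitute $y_k=x-kh\beta v-h\sum_{j<k}g_j$ and complete the square. This gives

$$\frac1K\sum_kE_k=\langle\bar g,x-h\beta k_0v\rangle-\Big(\frac1L+hk_0\Big)\|\bar g\|^2+\vartheta\|v\|^2-\frac BK\sum_k\|g_k-\bar g+\omega_kv\|^2.\tag{9}$$

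For $|z|\ge1$ and $z\ne1$, the equation $\xi^+=z\xi$ is equivalent to

$$v=\frac{\bar g}{(1+\beta)(z-2p)},\qquad x=-\frac\gamma{1-\beta}\Big(\frac1{z-1}-\frac\beta{z-2p}\Big)\bar g.\tag{10}$$

On the unit circle $\operatorname{Re}\frac1{z-1}=-\frac12$. The first three terms on the right of (9) then equal $J(z)\|\bar g\|^2$, where

$$J(z)=\frac\gamma{2(1-\beta)}+\Big(\frac{\gamma\beta}{1-\beta}-\frac{h\beta k_0}{1+\beta}\Big)\operatorname{Re}\frac1{z-2p}+\frac{\vartheta}{(1+\beta)^2|z-2p|^2}-\frac1L-hk_0 .$$

The coefficient in parentheses is nonnegative because $\eta\ge\frac12$. So $J$ is largest at $z=1$, and substitution gives

$$J(1)=\frac{D}{L(1-\beta)^2}.$$

*Suppose $D<0$.* Use (9) with $L$ replaced by $L+2\mu$. For small $\mu$ we still have $B>0$ and $J(1)<0$. Admissibility now gives

$$E_k\ge\frac{\mu(L+\mu)}{L+2\mu}\|y_k\|^2.$$

If $\rho\ge1$, the left side of (9) is therefore positive for the round of Lemma A.1. Decompose that round over the complex eigenspaces of $R$. On the eigenspace $z=1$ we have $\Delta=v=\bar g=0$. On the others, (10) applies. The right side of (9) is thus nonpositive, a contradiction.

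*Suppose $D>0$.* Take $z=e^{\mathrm i\phi}$ with small $\phi>0$, and $\bar g=1$. Define $x,v$ by (10) and set $g_k=1-\omega_kv$. Then the average of the $E_k$ is $J(z)$, which tends to $J(1)>0$ as $\phi\to0$.

In this limit $|x|$ has order $1/\phi$, $\operatorname{Re}x$ is bounded, and $g_k$ is bounded with imaginary part $\mathcal O(\phi)$. Hence every $E_k$ is bounded. Add $(J(z)-E_k)x/|x|^2$ to each $g_k$. This preserves $\bar g$ and changes every $E_k$ to $J(z)+\mathcal O(\phi)$.

Fix $\phi$ so that all these numbers are positive. Keep the $g_k$, increase $|z|$ slightly, and recompute $x,v$ by (10). The strict inequalities persist. By continuity the round is admissible for $[\mu,L+\mu]$ whenever $\mu$ is small. Thus $\rho>1$. □

## E PROOF OF THEOREM 4.1

Condition on the pool, and let $f=\frac1m\sum_iF_i+\frac\mu2\|\cdot\|^2$ have minimizer $x_f$. Put $\gamma=\eta h$, $L'=L+\mu$ and $w=2\beta v$. The regularized cohort gradient is $g=\nabla f(x)+e$, where $e$ has conditional mean zero and second moment at most $Z^2/s$. A round reads

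$$x^+=x-\gamma(w/2+g),\qquad w^+=2p(w+g).$$

Let $V=f(x)-f(x_f)+\frac\gamma4\|w\|^2$. Smoothness and the inequality $\|w/2+g\|^2\le\frac12(\|w+g\|^2+\|g\|^2)$ give

$$V^+-V\le-\frac\gamma4(3-\gamma L')\|g\|^2-\frac\gamma4(1-4p^2-\gamma L')\|w+g\|^2+\gamma\langle e,w/2+g\rangle.$$

The last term has conditional mean $\gamma\mathbb E\|e\|^2$. Moreover, conditionally on the state, $\mathbb E\|g\|^2\ge2\mu(f(x)-f(x_f))$, and $\|w\|^2\le2\|w+g\|^2+2\|g\|^2$. Therefore

$$\mathbb EV^+\le(1-c)V+\gamma\mathbb E\|e\|^2.$$

For $s=m$ we have $e=0$, which proves linear convergence.

Let $x_*$ minimize the regularized population risk. Strong convexity gives $\mathbb E\|x_f-x_*\|\le\mathbb E\|\nabla f(x_*)\|/\mu\le CZ/\sqrt m$. Hence

$$\mathbb E\|x_T-x_*\|\le CZ\big(e^{-cT}+s^{-1/2}\big).\tag{11}$$

Next let $\bar x_t$ be the deterministic run that uses the population gradient. Each cohort is marginally a sample of $s$ independent clients, so its gradient error at $\bar x_t$ has mean norm at most $Z/\sqrt s$. The round maps are Lipschitz, so for some $C_1>1$,

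$$\mathbb E\|x_T-\bar x_T\|\le C_1^TZ/\sqrt s.\tag{12}$$

Use (12) when $C_1^T\le s^{1/4}$, and (11) otherwise. In either case $x_T$ is within $CZs^{-c}$ in mean of a deterministic point of norm at most $CZ$. At that point the expected absolute gap is at most $CZ^2/\sqrt m$. The gap is $2Z$-Lipschitz in the model, which completes the proof. □
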